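# Sufficient Conditions for a Unique and Stable Equilibrium in Cost Per Action Constrained Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heymann (2018) showed that a second price auction among buyers with i.i.d. values and a common Cost Per Action (CPA) target has exactly one *symmetric* equilibrium. That result leaves open whether other equilibria exist, and it does not cover correlated values.

We consider three or more buyers with a common target whose log-values have a Schur-concave joint density. This covers i.i.d. uniform, exponential, gamma and lognormal values, and many correlated models. We prove that the symmetric equilibrium is the only one in which each buyer bids a fixed multiple of her value, no smaller than the target. Suppose also that the density is positive exactly on a cube $(0,h)^n$, with $h\le\infty$. Then it is the only equilibrium, pure or mixed, in which nobody bids less than target times value.

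Under the same Schur-concavity condition, the standard continuous-time multiplier dynamics converge to this equilibrium from all initial multipliers above the target. With a differentiability assumption, uniqueness among multiplier equilibria survives small differences between targets. Examples show that uniqueness can fail without the density condition, or when the targets differ by more.

## 1 Introduction

Three advertisers compete in a second price auction. Their click probabilities are independent and uniform on $[0,1]$, and each wants as many clicks as possible at an average cost of at most one dollar per click. Must they end up bidding in the same way?

Heymann [11] found that it is an equilibrium for each to bid $1.5$ times her click probability, and that no other symmetric equilibrium exists. This does not settle the question. An aggressive bidder raises her rivals' prices. The rivals retreat to meet their targets, and their retreat lowers her own prices. Heymann gives an asymmetric equilibrium of another market built on this effect. His conclusion lists aggressive bidding and correlated values as open directions.

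Later work, under the name of autobidding, shows that the difficulty is real. Equilibria exist under mild conditions, but may lose half of the optimal welfare [2]. They are PPAD-hard to compute, and symmetric markets can have very asymmetric equilibria [12]. The usual feedback dynamics can leave a symmetric equilibrium, cycle with three bidders [15], or be chaotic [4].

The closest positive results for CPA constraints concern two bidders. Alimohammadi, Mehta and Perlroth [3] reduce the equilibrium to one equation in the ratio of the two bid multipliers, and give conditions under which that equation is monotone. Paes Leme et al. [15] prove that bounded orbits of smooth two-bidder dynamics converge to some equilibrium. Liu and Shen [13] obtain convergence of iterated best replies under additional assumptions.

More is known for *budget* constraints. Conditions for uniqueness or convergence appear in [5, 6], and symmetric equilibria of standard auctions are studied in [7]. Afiouni and Kroer [1] recently derived uniqueness and convergence, also for stochastic updates, from a condition they call own-spend dominance. Those results allow heterogeneous buyers, but concern a cap on spending rather than on the ratio of spending to value.

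For unconstrained bidders, Blume and Heidhues [8] describe all equilibria of the second price auction with independent values and at least three bidders. We adapt their approach. Chawla and Hartline [9] exclude asymmetric equilibria in a class of symmetric auctions that includes the first price auction. In neither work do bidders have endogenous multipliers, which are the main obstacle here.

Our first contribution is an inequality that compares two bidders with different multipliers, whatever the other bidders do. It holds when the log-values have a Schur-concave density. From it we obtain, for a common target and $n\ge3$, uniqueness among equilibria with multipliers at least the target. When the values fill a cube $(0,h)^n$, we obtain uniqueness among all equilibria without underbidding. For these distributions this removes the restriction to symmetric strategies from the main theorem of [11], and it allows correlation. The same inequality gives a Lyapunov function for the multiplier dynamics. We know of no earlier result of either kind for CPA constraints that covers such a class of distributions and any number $n\geq 3$ of bidders.

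## 2 Model and Notation

One item is sold to $n\ge2$ bidders. The value vector $v\in(0,\infty)^n$ has a joint density $f$ and finite means. We write $v_{(1)}>v_{(2)}$ for its two largest coordinates.

Bidder $i$ submits a bid $b_i\in[0,\infty)$ that depends on $v_i$ and on a private random seed. The seeds are independent of each other and of $v$. The highest bid wins, ties are broken uniformly, and a winning bidder $i$ pays $p_i=\max_{j\ne i}b_j$. Let $x_i$ be her winning probability given the bids. For a target $T>0$, her value, payment and *slack* are

$$V_i=\mathbb E[x_iv_i],\qquad P_i=\mathbb E[x_ip_i],\qquad D_i=TV_i-P_i .$$

A best reply maximizes $V_i$ subject to $D_i\ge0$. An *equilibrium* is a profile of best replies, as in [11]. Strategies that agree almost surely are identified.

Bidder $i$ *underbids* if $b_i<Tv_i$ with positive probability. Replacing $b_i$ by $\max(b_i,Tv_i)$ never lowers $V_i$ or $D_i$, whatever the others do, so excluding underbidding is customary [12]. A *linear equilibrium* is an equilibrium with $b_i=\alpha_iv_i$ and $\alpha_i\ge T$ for all $i$. Deviations from it are unrestricted.

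**Definition 2.1 (Balanced Values).** The density $f$ is *balanced* if it is symmetric in its arguments and, for all $s,v_3,\dots,v_n$, the function
$$\rho\mapsto f(s\rho,\,s/\rho,\,v_3,\dots,v_n)$$
is nonincreasing on $[1,\infty)$.

Equivalently, the density of $(\log v_1,\dots,\log v_n)$ is Schur-concave [14]. An even concave function is nonincreasing on $[0,\infty)$, so every symmetric log-concave density of the log-values qualifies. The class is also closed under mixtures. It therefore contains:

- i.i.d. values with a density $f_0$ such that $t\mapsto\log f_0(e^t)$ is concave, such as uniform values on any interval, and power, exponential, gamma, Weibull, lognormal and finite-mean Pareto values;
- values that are i.i.d. of this kind given a hidden common state with an arbitrary law;
- nondegenerate exchangeable lognormal values, with correlation of either sign.

Finally, set
$$\gamma=\frac{\mathbb E v_{(2)}}{\mathbb E v_{(1)}}<1,\qquad \alpha^*=\frac T\gamma .$$
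For i.i.d. values, $\gamma$ is the competition factor of [11].

## 3 Bidding Behavior and Unique Equilibrium

We state the main theorem and its ingredients, and then extend it. The longer proofs are in the appendix.

### 3.1 Second Price with a Common Target

The first lemma is a form of the known optimality of linear bids [11, 2].

**Lemma 3.1 (Best Reply).** Fix the other strategies and let $d_i(\alpha)=\mathbb E[(Tv_i-p_i)\mathbf 1\{p_i<\alpha v_i\}]$.

1. If $d_i(\alpha)=0$ for some $\alpha\ge T$, then the best replies are exactly the strategies with $x_i=\mathbf 1\{p_i<\alpha v_i\}$ almost surely.
2. Otherwise, every best reply wins almost surely.

*Proof.* Given the other values and the seeds, $v_i$ has a density. Hence $p_i\neq\alpha v_i$ almost surely, and $d_i$ is continuous. Also $d_i(T)\ge0$.

In case 1, let $x^*=\mathbf 1\{p_i<\alpha v_i\}$ and $V^*=\mathbb E[x^*v_i]$. Any strategy with $D_i\ge0$ satisfies
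$$0\le\mathbb E[(x^*-x_i)(\alpha v_i-p_i)]=(\alpha-T)(V^*-V_i)-D_i .$$
If $V_i\ge V^*$, the nonnegative integrand vanishes, so $x_i=x^*$ almost surely.

In case 2, $d_i>0$ on $[T,\infty)$. All large multipliers are then feasible, and their values tend to $\mathbb Ev_i$. ∎

**Theorem 3.2 (Unique Equilibrium).** Let $n\ge3$ and let $f$ be balanced.

(a) The profile $b_i=\alpha^*v_i$ is an equilibrium, and it is the only linear equilibrium.

(b) Suppose also that $\{f>0\}=(0,h)^n$ up to a null set, for some $h\in(0,\infty]$. Then this profile is the only equilibrium without underbidding, pure or mixed. More precisely, in every other equilibrium one of the following holds:

- one bidder wins almost surely;
- one bidder's bids are bounded away from zero, and each of the others bids zero with positive probability.

The proof compares two bidders in the following setting. Bidders 1 and 2 bid $\alpha_1v_1$ and $\alpha_2v_2$, with $\alpha_1>\alpha_2>0$. The highest outside bid $M\ge0$ is any function of $v_3,\dots,v_n$ and of randomness independent of $v$. Write $U_i=\alpha_iV_i-P_i\ge0$ and
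$$G=(\alpha_1-\alpha_2)(\alpha_1V_1-\alpha_2V_2)-\big(\sqrt{\alpha_1U_1}-\sqrt{\alpha_2U_2}\big)^2. \tag{1}$$

**Theorem 3.3 (Comparison).** If $n\geq2$ and $f$ is balanced, then $G\ge0$. Moreover $G>0$ if
$$\mathbb P(\alpha_2v_2<M<\alpha_1v_1)>0. \tag{2}$$

For $\alpha_i>T$, define the *normalized slack*
$$S_i=\frac{\alpha_i}{\alpha_i-T}\,D_i=\frac{\alpha_iU_i}{\alpha_i-T}-\alpha_iV_i .$$

**Lemma 3.4 (Slack Ranking).** If $\alpha_1>\alpha_2>T$, then $S_2-S_1\ge G/(\alpha_1-\alpha_2)$. If $\alpha_1>\alpha_2\ge T$, $G>0$ and $D_2\le0$, then $D_1<0$.

*Proof.* Let $A_i=\sqrt{\alpha_iU_i}$. By Cauchy–Schwarz,
$$\frac{A_1^2}{\alpha_1-T}\le\frac{A_2^2}{\alpha_2-T}+\frac{(A_1-A_2)^2}{\alpha_1-\alpha_2}.$$
This gives the first claim, and hence the second when $\alpha_2>T$.

If $\alpha_2=T$, then $0\le U_2=D_2\le0$. Thus $G>0$ gives $(\alpha_1-T)V_1>U_1$, which says that $D_1<0$. ∎

**Discussion.** A bidder who sometimes loses has zero slack in equilibrium. By Lemma 3.4, a more aggressive rival must then violate her constraint. She does push the others back, but never far enough to pay for the additional items she wins.

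Neither alternative in Theorem 3.2(b) is a symmetric profile. For the distributions it covers, part (b) therefore contains the uniqueness statement of [11]. That statement needs no shape condition. Ours does need one, as Section 4 shows.

### 3.2 Generalization

The conclusion does not depend on the targets being exactly equal. With individual targets, $T_i$ replaces $T$ in the definitions and in Lemma 3.1.

**Theorem 3.5 (Nearby Targets).** Let $n\ge3$ and let $f$ be balanced. Suppose that under linear bids all $V_i$ and $P_i$ are $C^1$ functions of the multipliers near $\alpha^*\mathbf 1$. Then there is $\varepsilon>0$ such that, for all targets with $\max_i|T_i-T|<\varepsilon$, there is exactly one linear equilibrium. If $f>0$ almost everywhere on $(0,\infty)^n$, it is the only equilibrium without underbidding.

The differentiability assumption holds, for example, for exchangeable lognormal and for i.i.d. gamma values. To see this, change variables from values to bids and differentiate under the integral.

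Next, add a price floor $R\ge0$ independent of $v$, so that $p_i=\max(R,\max_{j\ne i}b_j)$. Add also a common budget $B\in(0,\infty]$. Call $\alpha\in(0,\infty)^n$ a *pacing equilibrium* if every bidder satisfies $D_i\ge0$ and $P_i\le B$, and has either $P_i=B$, or $D_i=0$ with $\alpha_i\ge T$.

**Theorem 3.6 (Floors and Budgets).** Let $n\ge3$, let $f$ be balanced, and assume $\mathbb P(Tv_{(2)}>R)>0$. Then all multipliers in a pacing equilibrium are equal. If $B=\infty$ or $R=0$, there is exactly one pacing equilibrium. For $R=0$ its multiplier is $\min(\alpha^*,\,nB/\mathbb Ev_{(2)})$.

With two bidders, no floor and no budget, condition (2) fails and one exceptional distribution appears.

**Theorem 3.7 (Two Bidders).** Let $n=2$ and let $f$ be balanced. Suppose that $\log(v_1/v_2)$ is not uniformly distributed on an interval, which is automatic for i.i.d. values. Then $S_1<S_2$ whenever $\alpha_1>\alpha_2>T$. The profile $b_i=\alpha^*v_i$ is the only linear equilibrium in which both bidders win with positive probability.

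## 4 Properties of the Equilibrium

Uniqueness turns the revenue and efficiency of the symmetric equilibrium into guarantees.

**Corollary 4.1 (Revenue and Efficiency).** Under the assumptions of Theorem 3.2(b), every equilibrium without underbidding allocates the item efficiently and raises revenue $T\,\mathbb Ev_{(1)}$. No outcome of any mechanism that respects the CPA constraints raises more.

*Proof.* The highest value wins, and the revenue is $\alpha^*\mathbb Ev_{(2)}=T\mathbb Ev_{(1)}$. In any feasible outcome, $\sum_iP_i\le T\sum_iV_i\le T\mathbb Ev_{(1)}$. ∎

In general markets the corresponding welfare guarantee is one half [2]. The next remarks explain our hypotheses.

**Remark 1 (Balance).** For every $n\ge2$ there are i.i.d. values with a positive density on $(0,1)$ that admit an asymmetric linear equilibrium in which every bidder wins with positive probability. See Appendix A.1.

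**Remark 2 (Targets).** For every $n\ge2$ and i.i.d. uniform values on $[2,3]$, some unequal targets admit two linear equilibria. For $n=2$ these targets can be arbitrarily close. See Appendix A.2.

**Remark 3 (Number of bidders).** Theorem 3.2(b) fails for $n=2$. With i.i.d. uniform values on $(0,1)$, take $b_1=T$ and $b_2=Tv_2$. Bidder 1 always wins and has zero slack. Bidder 2 can only buy at a price above $Tv_2$. This is an equilibrium without underbidding.

**Remark 4 (Underbidding).** If $h<\infty$, it is an equilibrium for one bidder to bid $Th$ and for all others to bid zero. The asymmetric example of [11] also has a bidder who bids zero.

## 5 Dynamic Bidding

In practice, a bidder raises her multiplier when she has slack and lowers it when she is in deficit. We consider the second price auction with a common target, no floor and no budget, and the dynamics
$$\dot\alpha_i=\eta(\alpha_i)\,D_i(\alpha),\qquad i=1,\dots,n. \tag{3}$$
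The common gain $\eta$ is continuous on $(T,\infty)$ and satisfies $0<\eta(a)\le\kappa a$ for some constant $\kappa$. The case $\eta=1$ is the system of [15], and $\eta(a)=a$ is its multiplicative version. By dominated convergence $D$ is continuous, so local solutions exist.

**Theorem 5.1 (Global Convergence).** Let $f$ be balanced. If $n=2$, assume also that $\log(v_1/v_2)$ is not uniformly distributed on an interval. Then every maximal solution of (3) starting in $(T,\infty)^n$ exists for all $t\geq0$ and converges to $\alpha^*\mathbf 1$.

*Proof.* Let $\psi$ be an antiderivative of $a/((a-T)\eta(a))$. Since $\psi'(a)\ge1/(\kappa(a-T))$, it is an increasing bijection from $(T,\infty)$ onto $\mathbb R$. In the coordinates $\psi_i=\psi(\alpha_i)$, the system becomes $\dot\psi_i=S_i$.

*The spread decreases.* Let $Q=\sum_{i<j}(\psi_i-\psi_j)^2$. Then
$$\dot Q=2\sum_{i<j}(\psi_i-\psi_j)(S_i-S_j).$$
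Every term is nonpositive, by Theorem 3.3 and Lemma 3.4 applied to that pair.

Suppose the multipliers are not all equal, and label a largest one 1 and a smallest one 2. For $n\ge3$, the event $v_1>v_3>\dots>v_n>v_2$ has positive probability and gives (2), so the term for this pair is negative. For $n=2$ it is negative by Theorem 3.7. Thus $\dot Q$ is a continuous function of the state that is negative off the diagonal.

*The orbit is bounded.* The differences $\psi_i-\psi_j$ are bounded because $Q$ does not increase. If all $\alpha_i\ge2T$, then
$$\sum_iS_i\le2T\,\mathbb Ev_{(1)}-(\min_i\alpha_i)\,\mathbb Ev_{(2)},$$
which is negative once all multipliers are large. If all multipliers are close to $T$, then every $D_i$ is positive, because $nD_i(T\mathbf 1)=T\,\mathbb E[v_{(1)}-v_{(2)}]>0$.

So the mean $\bar\psi$ decreases when it is large and increases when it is very negative. The orbit stays in a compact subset of $\mathbb R^n$, and the solution is global.

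*The limit.* If $Q$ had a positive limit, compactness would bound $\dot Q$ above by a negative constant, which is impossible. Hence $Q\to0$.

By uniform continuity, $\dot{\bar\psi}=g(\bar\psi)+o(1)$, where $g$ is the common value of the $S_i$ on the diagonal. There $nD_i(a\mathbf 1)=(\alpha^*-a)\mathbb Ev_{(2)}$. So the continuous function $g$ is positive below $\psi(\alpha^*)$ and negative above it. Since $\bar\psi$ is bounded, it converges to $\psi(\alpha^*)$. ∎

## 6 Conclusion

Consider at least three bidders with a common target and balanced values. Heymann's equilibrium is then the only linear one, and it attracts the multiplier dynamics from every start above the target. When the values fill a cube $(0,h)^n$, it is the only equilibrium without underbidding.

Several questions remain. Balance is sufficient, and we do not claim that it is necessary. We have not treated first price or mixed payment rules, where best replies are generally not linear. Theorem 5.1 concerns expected feedback in continuous time, and gives no rate of convergence.

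## A Examples

Under linear bids, let $C_i=P_i/V_i$ be the realized CPA of a bidder with $V_i>0$. It is homogeneous of degree one in the multipliers, and $C_i<\alpha_i$. By Lemma 3.1, multipliers with $C_i=T_i$ for all $i$ form a linear equilibrium. Both examples start from multipliers $(r,1,\dots,1)$.

### A.1 Unbalanced Values

First let the values be i.i.d., equal to $1/2$ or $1$ with equal probability. Put $\delta=2^{1-n}$ and take $1<r<2$. Bidder 1 wins if her value is high or if all other values are low. This gives $P_1=1/2$ and $V_1=1/2+\delta/4$.

Otherwise a rival wins with value 1. She pays $r/2$ if she is the only rival with a high value, and pays 1 if not. Pooling bidders $2,\dots,n$ gives
$$C_1=\frac1{1+\delta/2},\qquad C_2=1-\frac{(n-1)\delta}{1-\delta}\Big(1-\frac r2\Big).$$
As $r\downarrow1$, $C_2$ tends to a limit below $1-\delta/2<C_1$. As $r\uparrow2$, it tends to $1>C_1$. Fix $1<r_1<r_2<2$ at which $C_1-C_2$ has opposite signs.

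At $r_1$ and $r_2$, bidder 1 never ties. Her value and payment, and the pooled value and payment of the others, are therefore expectations of bounded, almost surely continuous functions of $v$. So both signs persist for every law on $[0,1]$ that is close enough in the weak topology. Choose such a law with a positive density on $(0,1)$.

For this law $C_1-C_2$ is continuous in $r$, so it vanishes at some $r\in(r_1,r_2)$. Multiplying all multipliers by $T/C_1$ gives an asymmetric linear equilibrium.

### A.2 Unequal Targets

Let the values be i.i.d. uniform on $[2,3]$. Take $1\le r<3/2$ and put $\epsilon=3-2r$.

Bidder 1 loses only if $rv_1$ and some other value both lie in $[3-\epsilon,3]$. This has probability $O(\epsilon^2)$. Hence $V_2=O(\epsilon^2)$ and
$$C_1=c_\infty+O(\epsilon^2),\qquad c_\infty=\frac{\mathbb E\max_{j\ne1}v_j}{\mathbb Ev_1}\ge1 .$$

When bidder 2 wins, her bid exceeds her price by at most $\epsilon$. For small $\epsilon$, it does so by at least $\epsilon/2$ on the event where $v_2>3-\epsilon/4$, $rv_1<3-3\epsilon/4$ and all remaining values are below $5/2$. This event has probability of order $\epsilon^2$. Therefore $1-C_2=U_2/V_2=\Theta(\epsilon)$.

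The continuous function $C_1/C_2$ thus equals 1 at $r=1$, and tends to $c_\infty$ strictly from above as $r\uparrow3/2$. It takes every value $\lambda$ slightly above $c_\infty$ at least twice. After rescaling, the targets $(\lambda T,T,\dots,T)$ have two linear equilibria. For $n=2$ we have $c_\infty=1$.

## B Proof of Theorem 3.3

**Reduction to intervals.** We use Khinchine's representation of a symmetric unimodal law as a mixture of uniform laws [10]. Write $v_1=s\rho$ and $v_2=s/\rho$, so that $dv_1dv_2=2s\,ds\,d(\log\rho)$. Add a variable $\zeta$ such that $(v,\zeta)$ is uniform on $\{0<\zeta<f(v)\}$.

Condition on $s,v_3,\dots,v_n,\zeta$ and on the outside randomness. This fixes $M$. Since $f$ is balanced, $\log\rho$ is conditionally uniform on an interval $(-\log L,\log L)$, with $1<L<\infty$ almost surely.

Let $\hat G$ be the expression (1) formed from the conditional expectations. For nonnegative integrable $X,Y$, Cauchy–Schwarz gives $\mathbb E(\sqrt X-\sqrt Y)^2\ge(\sqrt{\mathbb EX}-\sqrt{\mathbb EY})^2$. Hence
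$$G\ge\mathbb E\hat G. \tag{4}$$

**Normalization.** Put
$$r=\frac{\alpha_1}{\alpha_2},\quad \sigma=s\sqrt{\alpha_1\alpha_2},\quad m=\frac M\sigma,\quad y=\frac L{\sqrt r},\quad z=L\sqrt r=ry .$$
The two bids have product $\sigma^2$. If one of the two bidders bids $\sigma k$, she faces the price $\sigma\tau(k)$, where $\tau(k)=\max(1/k,m)$. She wins exactly when $k>k_0:=\max(1,m)$.

For bidder 1, $k$ ranges over $(1/y,z)$. For bidder 2 it ranges over $(1/z,y)$. In both cases its density is $1/(2k\log L)$.

Let $W_i$ be the part of bidder $i$'s range above $k_0$. Up to the common factor $\sigma/(2\log L)$, the conditional versions of $\alpha_iV_i$, $P_i$ and $U_i$ are
$$\Lambda_i=|W_i|,\qquad \Pi_i=\int_{W_i}\frac{\tau(k)}k\,dk,\qquad u_i=\Lambda_i-\Pi_i .$$
We prove that
$$(r-1)(\Lambda_1-\Lambda_2)\ge(\sqrt{ru_1}-\sqrt{u_2})^2, \tag{5}$$
with strict inequality when $1/z<m<z$. This says that $\hat G\geq 0$, strictly in that case. The event in (2) forces $1/z<m<z$, so the theorem then follows from (4).

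**Case 1: $y\ge k_0$.** Here $W_1=(k_0,z)$ and $W_2=(k_0,y)$. Define
$$u(k)=\int_{k_0}^k\Big(1-\frac{\tau(t)}t\Big)dt,\qquad\phi(k)=\sqrt{k\,u(k)}.$$
After multiplication by $y$, (5) reads $(z-y)^2\ge(\phi(z)-\phi(y))^2$. In fact
$$\hat G=\frac{\alpha_2\sigma}{2y\log L}\Big[(z-y)^2-(\phi(z)-\phi(y))^2\Big]. \tag{6}$$
It is enough to show that $0\le\phi'(k)\le1$ for $k>k_0$, with $\phi'(k)<1$ when $mk>1$.

Fix $k>k_0$ and write $\tau=\tau(k)$ and $u=u(k)$. The function $t\tau(t)=\max(1,mt)$ is nondecreasing, and $k_0\le\sqrt{k\tau}<k$. Therefore
$$u\ge\int_{\sqrt{k\tau}}^k\Big(1-\frac{k\tau}{t^2}\Big)dt=(\sqrt k-\sqrt\tau)^2 .$$
If $mk>1$, then $t\tau(t)<k\tau$ for $t<k$, and the inequality is strict.

Since $u<k$, we get $0<\sqrt k-\sqrt u\le\sqrt\tau$. Squaring gives $k+u-\tau\le2\sqrt{ku}$. Thus
$$0<\phi'(k)=\frac{u+k-\tau}{2\sqrt{ku}}\le1,$$
and the last inequality is strict when $mk>1$.

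**Case 2: $y<k_0$.** Now $\Lambda_2=u_2=0$, and (5) is equivalent to $r\Pi_1\ge\Lambda_1$.

If $m\ge1$, then $m>y$. On $W_1$ we have $r\tau(k)\ge rm>z>k$. The inequality follows, and it is strict when $W_1$ is nonempty, that is, when $m<z$.

If $m<1$, then $y<1$ and $W_1=(1/y,z)$. Hence
$$r\Pi_1\ge r\int_{1/y}^z\frac{dk}{k^2}=z-\frac1y=\Lambda_1,$$
with strict inequality when $mz>1$. ∎

## C Proof of Theorem 3.2

**Part (a).** At $\alpha\mathbf 1$, symmetry gives $nD_i=T\mathbb Ev_{(1)}-\alpha\mathbb Ev_{(2)}$. This vanishes exactly at $\alpha^*$. By Lemma 3.1, $\alpha^*\mathbf 1$ is an equilibrium, and it is the only linear equilibrium with equal multipliers.

Suppose a linear equilibrium has unequal multipliers. Label a largest one 1 and a smallest one 2, and set $M=\max_{j\ge3}\alpha_jv_j$. Bidder 2 loses when $v_1>v_2$, so $D_2=0$ by Lemma 3.1.

The event $v_1>v_3>\dots>v_n>v_2$ has probability $1/n!$, and on it $\alpha_2v_2<M<\alpha_1v_1$. Theorem 3.3 and Lemma 3.4 give $D_1<0$, a contradiction.

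**Part (b).** We first show that bids are linear on the common range. The argument adapts that of Blume and Heidhues [8]. We give it in full because our scaled values are dependent and have different ranges.

**Lemma C.1.** Let $n\ge3$ and $\{f>0\}=(0,h)^n$ up to a null set, and allow individual targets. Consider an equilibrium in which no bidder wins almost surely. Take $\alpha_i$ from case 1 of Lemma 3.1, and put $w_i=\alpha_iv_i$ and $c=h\min_j\alpha_j$. Then one of the following holds:

- one bidder's bids are bounded away from zero, and each of the others bids zero with positive probability;
- $\min(b_i,c)=\min(w_i,c)$ almost surely for every $i$.

*Proof.* By Lemma 3.1, $x_i=\mathbf 1\{p_i<w_i\}$ almost surely. In particular $x_i\in\{0,1\}$, so the highest bid is almost surely not tied. Thus, almost surely,
$$b_i\ne p_i,\qquad\text{and}\qquad b_i>p_i\iff w_i>p_i. \tag{7}$$
Both (7) and the conclusion depend only on null sets. We may therefore replace the law of $v$ by a product law with the same null sets. The pairs $(w_i,b_i)$ are then independent, and each $w_i$ has a positive density on $(0,c)$. Let $\beta=\max_i\operatorname{ess\,inf}b_i$.

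*Suppose $\beta>0$.* Among the bidders whose essential infimum is $\beta$, choose one with $b_i>\beta$ almost surely if there is one, and any of them otherwise. Call her bidder 1. With this choice, for almost every realization of $b_1$, each rival bids at most $b_1$ with positive probability.

Bidder 1 therefore wins with positive probability on the event $w_1<\beta$. By (7), $\mathbb P(p_1<\beta)>0$.

On the other hand, $\mathbb P(\epsilon<p_1<\beta)=0$ for every $\epsilon>0$. Otherwise she would win with positive probability while $w_1<\epsilon<p_1$. Hence $\mathbb P(p_1=0)>0$, which is the first alternative.

*Suppose $\beta=0$.* Fix $i\neq j$. Given any positive value of $b_j$, the bids of all bidders other than $i$ and $j$ lie below it with positive probability. So (7) gives, almost surely on $\{b_j>0\}$,
$$b_i\ne b_j,\qquad\text{and}\qquad b_i>b_j\iff w_i>b_j. \tag{8}$$

All bids are almost surely positive. Indeed, suppose $\mathbb P(b_i=0,\,w_i>\epsilon)>0$ for some $\epsilon>0$. Then (8) gives $\mathbb P(0<b_j<\epsilon)=0$ for all $j\ne i$. Since $\beta=0$, every bidder then bids zero with positive probability. This creates a tie for the highest bid, which is excluded.

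Say that bidder $i$ *jumps over* a nonempty bounded open interval $J\subset(0,c)$ if, with positive probability, $J$ lies between $w_i$ and $b_i$. By (8), every other bidder then bids in $J$ with probability zero.

If the second alternative fails, some bidder, say 1, jumps over an interval $J$ with rational endpoints. Cut $J$ into thirds. With positive probability $w_2$ lies in the middle third, while $b_2\notin J$. So bidder 2 jumps over an outer third $J'$. Consequently no bidder at all bids in $J'$.

Each $w_i$ lies in $J'$ with positive probability. Since $n\ge3$, there are two bidders $i,j$ who, with positive probability, have $w_i,w_j\in J'$ and bid on the same side of $J'$. If both bid above it, then $w_i<b_j$ and $w_j<b_i$, and (8) gives $b_i<b_j<b_i$. If both bid below it, (8) gives $b_i>b_j>b_i$. Either case is impossible. ∎

Now take an equilibrium that satisfies neither alternative in Theorem 3.2(b). By Lemma 3.1, all $D_i=0$. By Lemma C.1, $\min(b_i,c)=\min(w_i,c)$ for all $i$.

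Suppose the $\alpha_i$ are unequal, with $\alpha_1$ largest and $\alpha_2$ smallest. Put $M=\max_{j\ge3}b_j$. We check that bidders 1 and 2 obtain the same values and payments as in the setting of Theorem 3.3.

- Since $w_2<c$ almost surely, $b_2=w_2$. So bidder 1 faces the price $\max(w_2,M)$, and she wins exactly when $w_1$ exceeds it.
- We have $b_1<w_2$ exactly when $w_1<w_2$, and in that case $b_1=w_1$. So bidder 2 wins exactly when $w_2>\max(w_1,M)$, and she pays that amount.

The event $w_2<w_3<\dots<w_n<w_1<c$ has positive probability, so (2) holds. Lemma 3.4 gives $D_1<0$, a contradiction.

All multipliers therefore equal some $\alpha$. Then $w_i<c$ almost surely, so $b_i=\alpha v_i$ for every $i$. Part (a) gives $\alpha=\alpha^*$.

It remains to exclude the two alternatives when nobody underbids. A zero bid is an underbid. If bidder 1 wins almost surely, then $n\ge3$ gives
$$P_1\ge T\,\mathbb E\max_{j\ne1}v_j>T\,\mathbb Ev_1, \tag{9}$$
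which violates her constraint. ∎

## D Proof of Theorem 3.5

**The Jacobian is invertible.** Consider the slacks $D$ for the common target $T$. By symmetry, their Jacobian at $\alpha^*\mathbf 1$ has a common diagonal entry $a$ and a common off-diagonal entry $a'$. Differentiating along the diagonal gives $a+(n-1)a'=-\mathbb Ev_{(2)}/n<0$. We show that also $a-a'<0$.

Take the multipliers $(\alpha^*+\epsilon,\alpha^*,\dots,\alpha^*)$ and use the notation of Appendix B. As $\epsilon\downarrow0$, we have $y,z\to L$ and $m\to m_0:=\max_{j\ge3}v_j/s$. The event $1/L<m_0<L$ has positive probability, because it contains the event $v_2<\max_{j\ge3}v_j<v_1$.

On this event, Case 1 applies for small $\epsilon$. The derivative $\phi'(k)$ is jointly continuous in $(k,m)$ near $(L,m_0)$, and it lies in $(0,1)$ there. Since $z-y=y\epsilon/\alpha^*$, formula (6) shows that $\hat G/\epsilon^2$ has a positive limit.

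Elsewhere $\hat G\ge0$. By (4) and Fatou's lemma, $\liminf G/\epsilon^2>0$. Lemma 3.4 then gives $\liminf(S_2-S_1)/\epsilon>0$. Since $D(\alpha^*\mathbf 1)=0$,
$$S_2-S_1=\frac{\alpha^*}{\alpha^*-T}(a'-a)\,\epsilon+o(\epsilon).$$
Hence $a<a'$, and the Jacobian is invertible.

The map $C$ with $C_i=P_i/V_i=T-D_i/V_i$ therefore also has an invertible Jacobian at $\alpha^*\mathbf 1$. It maps a neighborhood $O$ of $\alpha^*\mathbf 1$ bijectively onto a neighborhood of $T\mathbf 1$. Inequality (9) is strict, so for nearby targets no bidder wins almost surely in an equilibrium without underbidding. In such an equilibrium all slacks vanish. Thus, for nearby targets, $O$ contains exactly one linear equilibrium, namely $C^{-1}(T_1,\dots,T_n)$.

**There is no linear equilibrium outside $O$.** Take targets $T^k\to T\mathbf 1$ and linear equilibria $\alpha^k$. It suffices to show that $\alpha^k\to\alpha^*\mathbf 1$.

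The revenue is at least the second largest multiplier times $\mathbb E\min_jv_j$. It is at most $\max_iT_i^k\,\mathbb Ev_{(1)}$. So the second largest multiplier is bounded.

Suppose the largest is unbounded. Along a subsequence, and after relabeling, $\alpha_1^k\to\infty$ and $\alpha_j^k\to\alpha_j\ge T$ for $j\neq1$. Bidder 1's slack then tends to $T\mathbb Ev_1-\mathbb E\max_{j\ne1}\alpha_jv_j$. This is negative by (9), a contradiction.

The sequence is therefore bounded. Any limit point lies in $[T,\infty)^n$ and has zero slacks for the common target $T$. It is a linear equilibrium by Lemma 3.1, so it equals $\alpha^*\mathbf 1$ by Theorem 3.2(a).

Finally, suppose $f>0$ almost everywhere on $(0,\infty)^n$. For nearby targets, Lemma C.1 applies with $c=\infty$ and shows that every equilibrium without underbidding is linear. ∎

## E Proof of Theorem 3.6

Suppose $\alpha_1$ is a largest multiplier, $\alpha_2$ is a smallest one, and $\alpha_1>\alpha_2$. Put $M=\max(R,\max_{j\ge3}\alpha_jv_j)$.

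Either $\alpha_2\ge T$ or $P_2=B>0$. In both cases $\mathbb P(\alpha_1v_{(1)}>R)>0$. By symmetry, the event
$$v_1>v_3>\dots>v_n>v_2,\qquad\alpha_1v_1>R$$
also has positive probability. It gives (2), so $G>0$.

If $D_2=0$ and $\alpha_2\ge T$, Lemma 3.4 gives $D_1<0$. Otherwise $P_2=B$. Substituting $\alpha_iV_i=P_i+U_i$ in (1) gives
$$G=(\alpha_1-\alpha_2)(P_1-P_2)-\big(\sqrt{\alpha_2U_1}-\sqrt{\alpha_1U_2}\big)^2,$$
so $P_1>B$. Both cases are infeasible, and the multipliers must be equal.

For $R=0$ and a common multiplier $\alpha$, we have $nP_i=\alpha\mathbb Ev_{(2)}$ and $nD_i=(\alpha^*-\alpha)\mathbb Ev_{(2)}$. This gives the stated formula.

For $B=\infty$, the common multiplier must be a zero in $[T,\infty)$ of the continuous function
$$\alpha\mapsto\mathbb E\big[(Tv_{(1)}-\max(\alpha v_{(2)},R))\,\mathbf 1\{\alpha v_{(1)}>R\}\big].$$
On $[T,\infty)$ the integrand is nonincreasing in $\alpha$, because a newly sold item has $R\ge Tv_{(1)}$. On the event $Tv_{(2)}>R$, it is positive at $\alpha=T$ and decreases linearly. At $\alpha=T$ it is nonnegative everywhere. So the function is positive at $T$ and decreases strictly to $-\infty$. It has exactly one zero. ∎

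## F Proof of Theorem 3.7

Use the conditioning of Appendix B with $m=0$, and let $\alpha_1>\alpha_2>T$. The normalized slacks are linear in the law of $v$, so it suffices to compare their conditional versions. We omit the common factor $\sigma/(2\log L)$.

If $y<1$, then $S_2=0$. Also $\Pi_1=\Lambda_1/r$, so $D_1=(T-\alpha_2)\Lambda_1/\alpha_1<0$. Hence $S_1<S_2$.

If $y\ge1$, then $u(k)=(k-1)^2/k$. Put $q=TL/\sqrt{\alpha_1\alpha_2}$, so that $T/\alpha_1=q/z$ and $T/\alpha_2=q/y<1$. With $k=z$ for bidder 1 and $k=y$ for bidder 2,
$$S_i=\frac{(k-1)^2}{k-q}-(k-1)=(q-1)+\frac{(q-1)^2}{k-q}.$$
Since $z>y>q$, we have $S_1<S_2$ unless $q=1$.

After averaging, equality would force $L=\sqrt{\alpha_1\alpha_2}/T$ almost surely. Then $\log(v_1/v_2)$ would be uniform on a symmetric interval, which we excluded. This cannot occur for i.i.d. values. A difference of two i.i.d. variables has a nonnegative characteristic function, whereas that of a symmetric uniform law changes sign.

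Finally, consider a linear equilibrium in which both bidders win with positive probability. Lemma 3.1 gives $D_1=D_2=0$. Since $D_i=U_i-(\alpha_i-T)V_i$ and $U_i>0$, both multipliers exceed $T$. Thus $S_1=S_2=0$, which forces $\alpha_1=\alpha_2$. The common multiplier is $\alpha^*$, and this profile is an equilibrium by Lemma 3.1. ∎
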